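# Headlight Sampling: How Far to Look Ahead for Drift-Free Autoregressive Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive generator with average error $\varepsilon$ per chunk can drift after about $1/\varepsilon$ chunks. We determine how much looking $K$ chunks ahead extends this limit when a verifier screens the generator's proposals. The answer depends on how the teacher forgets its past. If one teacher step contracts $\chi^2$ divergence by a factor $\kappa$, the optimal reliable length is of order $\varepsilon^{-1}\kappa^{-K}$. If it contracts KL divergence, the length is doubly exponential: its logarithm is $\kappa^{-K}\log(1/\varepsilon)$ up to a factor polynomial in $K$. If it contracts total variation, a constant look-ahead suffices forever. One streaming procedure, Headlight Sampling, attains all three rates. It uses scalar prediction heads and at most three candidates per chunk on average, and it keeps every short window close to the teacher's distribution. The bounds are dimension-free and require the generator to be accurate only on average over teacher states. We also bound the effect of errors in the heads and the verifier, and we remove the verifier once the look-ahead reaches the mixing time.

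## 1 Introduction

> *"You never see further than your headlights, but you can make the whole trip that way."*
>
> — E. L. Doctorow, *The Paris Review*

Autoregressive video generators are trained on short clips and run for much longer. Training controls their average error on states that the teacher produces. A long rollout eventually reaches one of the rare states where the generator is wrong, and nothing in the training guarantee brings it back. Rejecting bad chunks does not solve this, because a plausible chunk may have no acceptable continuation.

Shen et al. (2026) attribute drift to shortsightedness. Their Prospective Forcing combines prediction heads at several offsets, multiple candidates and a verifier, and their measured drift falls as the prediction horizon grows. Their theory identifies the latent state under exact alignment but does not bound drift. This leaves open whether a short look-ahead can protect a much longer rollout, and how far it must reach.

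We answer both questions for look-ahead used at inference. Our heads predict when the generator's own rollout will first be rejected, and we select candidates so that this predicted risk stays bounded. The only risk that cannot be controlled is the risk entering at the far end of the horizon. When the teacher forgets, that risk is nearly the same at almost every state. The main difficulty is that selection changes the distribution of states, while all errors are controlled only under the teacher. We prove that this change stays bounded uniformly in time.

The paper makes three contributions. First, we bound drift in terms of the look-ahead and the average errors of the generator, heads and verifier (Theorem 1). The generator's contribution to the failure rate falls from $\varepsilon$ to $\varepsilon\kappa^K$. Second, we prove converse bounds for all selection procedures with the same look-ahead, including tree search and bounded backtracking (Theorem 2). Together these show that $T$ reliable chunks need a look-ahead of order $\log T$, $\log\log T$ or $1$, according to the type of contraction. Third, we show that a generator which can look one mixing time ahead can check its own output without a teacher (Theorem 3).

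## 2 Related Work

**Error accumulation.** Compounding error is classical in imitation learning (Ross and Bagnell, 2010). For autoregressive video diffusion, Wang et al. (2025) give KL bounds that grow linearly with the rollout. Zhu et al. (2026, Proposition 4.3) control later blocks by assuming that the student matches the teacher on the states it visits, including degraded ones. We assume accuracy only under the teacher's stationary law, and we allow degraded states to be absorbing.

**Verifier-guided generation.** Value-guided decoding reweights proposals by their predicted success (Yang and Klein, 2021). Rohatgi et al. (2025) use backtracking to tolerate errors in a value function for the entire remaining sequence. Our sampler commits irrevocably and sees only $K$ steps. Balcan et al. (2026) amplify generators that retain some probability of a correct next step. Our problem is to avoid states where that probability is zero. Kang et al. (2022) keep a deterministic control system in distribution through an infinite-horizon backup, which is close to our aim. We know of no earlier characterization of reliable length in terms of look-ahead.

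**Conditioned and contracting chains.** Our sampler modifies the Doob transform that conditions a killed chain to survive (Champagnat and Villemonais, 2016). Avoiding a small faulty set resembles expander pruning (Bagchi et al., 2004), and our debt variable resembles a virtual queue (Neely, 2010). Contraction coefficients are treated by Raginsky (2016). Emadi (2026) uses them to show that forgetting obstructs credit assignment, whereas here forgetting helps. Theorem 3 uses the regeneration idea of Nummelin (1978) and is related to anchor-based generation (Bendel et al., 2026).

## 3 Preliminaries

**Autoregressive generation.** Fix the prompt and any permanent anchor. The teacher is a Markov kernel $P$ with stationary law $\pi$ on a standard Borel space. The generator is a kernel $Q$ on the same space. We call each state a chunk, although it may represent several video chunks. Write $\pi(f)=\int f\,d\pi$, and let $\|\cdot\|$ be the $L^2(\pi)$ norm.

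**Contraction.** Fix $\kappa\in(0,1)$. For $D\in\{\chi^2,\mathrm{KL},\mathrm{TV}\}$, the teacher is *$\kappa$-contractive in $D$* if
$$D(\mu P\,\|\,\pi)\le\kappa\,D(\mu\,\|\,\pi)\quad\text{for every law }\mu .$$
Put $\lambda=\sqrt\kappa$ and $\gamma=1-\lambda$. Contraction in $\chi^2$ says that $P$ and its adjoint $P^*$ have norm at most $\lambda$ on mean-zero functions. Each of the other two conditions implies it (Lemma 4). Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$.

**Verification.** A verifier passes a proposal $x\to y$ with probability $V(x,y)$. Define
$$\bar A(x,dy)=Q(x,dy)V(x,y),\qquad A(x,\cdot)=\bar A(x,\cdot)\wedge P(x,\cdot),$$
where $\wedge$ is the minimum of two measures. A passed transition is *sound* if it comes from $A$. Formally, an auxiliary coin declares it sound with probability $dA/d\bar A$. Set
$$p_0=1-A1,\qquad \ell=\bar A1-A1 .$$
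Thus $p_0(x)$ is the probability that a proposal is rejected or unsound, and $\ell(x)$ is the probability that it passes but is unsound. The verifier is *sound* if $\ell\equiv0$.

For example, the acceptance rule of speculative sampling (Leviathan et al., 2023) gives $\bar A=P\wedge Q$. It is sound, and $p_0(x)=\mathrm{TV}(P(x,\cdot),Q(x,\cdot))$. If the generator's first chunk has law $\nu$, the triangle and Pinsker inequalities give
$$\pi(p_0)\le\sqrt{2\,\mathrm{KL}(\nu\otimes Q\,\|\,\pi\otimes P)} .$$
Matching two-chunk clips therefore controls $\pi(p_0)$. Any quality filter can be multiplied into $V$, at the cost of adding the teacher's own violation rate to $\pi(p_0)$.

**Look-ahead.** A *head of order $0$* is a constant. A *head of order $k+1$* is a function $\phi(Af_1,\dots,Af_j)$, where the $f_i$ have order $k$ and $\phi$ is measurable. Heads of order $k$ include $k$-step survival probabilities and nonlinear value backups of depth $k$.

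A *sampler with look-ahead $K$* grows a tree of proposals. It draws nodes at time $0$ from $\pi$, draws children from $Q$, and observes the verifier's decisions. When its last committed chunk is $X_t$ (initially $t=-1$), it may:

- draw nodes at times up to $t+K+1$;
- evaluate exactly, at a node at time $j$, any head of order at most $t+K+1-j$;
- irrevocably commit a passed child of $X_t$, or a time-$0$ node if $t=-1$.

The sampler may know $P,\kappa,\varepsilon,T$, and its computation is unrestricted. To commit $X_0,\dots,X_T$, it may make $N(T+1)$ draws in expectation. Here $N\ge3$ is any fixed number, and our bounds do not depend on it.

The *reliable length* $T_D^*(K,\varepsilon)$ is the supremum of those $T$ for which some such sampler commits $X_0,\dots,X_T$ with probability at least $1/2$. It must do so for every teacher that is $\kappa$-contractive in $D$, and for every generator and sound verifier with $\pi(p_0)\le\varepsilon$.

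## 4 Headlight Sampling

**Multi-offset prediction.** For $0\le k\le K$, let $p_k=A^kp_0$. This is the probability that the first rejected or unsound transition of a rollout occurs at step $k+1$. We use heads $\hat p_k$ with values in $[0,1]$ and measure their error by
$$\zeta=\sum_{k=0}^K|\hat p_k-p_k| .$$
Following Shen et al. (2026), the heads are offset-specific and can be trained on the generator's own rollouts. Their targets here are verdicts rather than features.

With a sound verifier, one can train a classifier for the time of first rejection in $K+1$ steps from $\pi$. By Pinsker's inequality, $\|\zeta\|^2$ is at most twice its excess cross-entropy. An unsound verifier changes the label with probability at most $\sum_{k\le K}A^k\ell\le1$, which adds at most $2\sqrt{(K+1)\pi(\ell)}$ to $\|\zeta\|$.

**Risk and debt.** Choose an integer $n\ge\max(K,8/\gamma)$ and put $\theta=1-1/n$. Define the visible risk $r$ and the incoming risk $d$ by
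$$r=2\sum_{k=0}^{K-1}\theta^{-k-1}\hat p_k,\qquad d=\Big(6\hat p_K-\frac1{2n}\Big)_+ .\tag{1}$$
We keep $r$ below a ceiling $1+z_t$. The *debt* $z_t$ rises when risk enters the horizon and otherwise decays.

**Candidate selection.** Set $z_0=0$. Draw $X_0$ from $\pi$ by rejection sampling with acceptance probability $(1-r)_+$. Then repeat:

1. Set $z_{t+1}=\theta z_t+d(X_t)$. Stop if $z_{t+1}>1$.
2. Draw independent candidates $Y\sim Q(X_t,\cdot)$, accepting each with probability
$$V(X_t,Y)\Big(1-\frac{r(Y)}{1+z_{t+1}}\Big)_+ .$$
3. Commit the first accepted candidate as $X_{t+1}$.

Let $N_t$ count the candidates drawn for $X_t$. Chunks that are never committed take a dummy value.

## 5 Theoretical Guarantee

Our first result allows errors in all three learned components.

**Theorem 1 (Look-ahead controls drift).** *Run Headlight Sampling with $n\ge\max(K,8/\gamma)$. Suppose that:*

1. *(Forgetting) The teacher is $\kappa$-contractive in $\chi^2$.*
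2. *(Average accuracy) $\pi(p_0)\le\varepsilon$ with $\varepsilon>0$, $\|\zeta\|^2\le\alpha$, and $\pi(\ell)\le\eta$.*
3. *(Small errors) $n(\varepsilon+\sqrt\alpha)\le\gamma^2/1000$.*

*Put*
$$s=\frac1{\gamma n},\qquad \Gamma=\Big\|\Big(p_K-\frac1{12n}\Big)_+\Big\|^2,\qquad w=6\big((K+1)\varepsilon+\sqrt\alpha\big).$$
*Then $\Gamma\le\varepsilon\kappa^K$. There is a random time $\tau\ge1$, before which every chunk is committed and every transition is sound, such that for all $T,t,m\ge0$:*
$$\Pr(\tau\le T)\le C(T+n)\big(\Gamma+n^2\alpha+\eta\big)^{1-s},\tag{2}$$
$$\mathrm{TV}\big(X_{t:t+m},Y_{0:m}\big)\le\Pr(\tau\le t+m)+C\big(m+\log\tfrac1w\big)w^{1-s},\tag{3}$$
$$\mathbb E\big[N_t\mathbf 1_{\tau>t}\big]\le3 .\tag{4}$$
*Here $Y$ is the stationary teacher chain, and $\mathrm{TV}$ compares laws. If $n\ge K+\log(1/\varepsilon)$, then $w^{1-s}\le Cw$ and*
$$\Pr(\tau\le T)\le C(T+n)\big(\varepsilon\kappa^K+n^2\alpha+\eta\big).\tag{5}$$

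The last term of (3) does not depend on $t$. In particular, the sampler does not obtain reliability by freezing the video, since every bounded motion statistic of a short window stays close to the teacher's in expectation.

The next theorem shows how much look-ahead can achieve.

**Theorem 2 (Optimal reliable length).** *Suppose $(K+1)\varepsilon\le c$. Then:*

1. *(Exponential law)*
$$c\,\varepsilon^{-1}\kappa^{-K}\le T^*_{\chi^2}(K,\varepsilon)\le C\,\varepsilon^{-1}\kappa^{-K}.$$
2. *(Doubly exponential law)*
$$\frac{c\,\kappa^{-K}}{K+1}\log\frac1{(K+1)\varepsilon}\le\log T^*_{\mathrm{KL}}(K,\varepsilon)\le C\kappa^{-K}\log\frac1\varepsilon .$$
3. *(Unlimited length) If $K\ge C$, then $T^*_{\mathrm{TV}}(K,\varepsilon)=\infty$, with failure probability zero.*

*Headlight Sampling with exact heads attains these lower bounds. Moreover, for each $\delta>0$ and each fixed $\varepsilon\le\varepsilon_0(\kappa,\delta)$, both $\log T^*_{\chi^2}$ and $\log\log T^*_{\mathrm{KL}}$ lie within a factor $1\pm\delta$ of $K\log(1/\kappa)$ for all sufficiently large $K$.*

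At $K=0$, part 1 says that even a sound verifier with many candidates leaves the reliable length at order $1/\varepsilon$. Each further chunk of look-ahead then gains a factor $1/\kappa$, up to overall constants.

Data processing suggests these laws. If $K$ teacher steps carry a set of probability $1/T$ into a set of probability $\varepsilon$, contraction forces $1/\varepsilon\lesssim\kappa^KT$ in $\chi^2$ and $\log(1/\varepsilon)\le\kappa^K\log T$ in KL. Theorem 2 shows that such traps can be unavoidable, and that no combination of smaller errors is substantially worse.

With a longer look-ahead, the generator's own predictive distribution can replace the verifier.

**Theorem 3 (Self-verification).** *Let $\nu$ be the law of the generator's first chunk, and let $L\ge1$. Suppose that:*

1. *(Short-clip accuracy) $\mathrm{TV}(\nu,\pi)\le\varepsilon$ and $\int\mathrm{TV}(P(x,\cdot),Q(x,\cdot))\,\pi(dx)\le\varepsilon$.*
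2. *(Average mixing) $\omega:=\int\mathrm{TV}(P^L(x,\cdot),\pi)\,\pi(dx)+(L+2)\varepsilon\le1/16$.*

*Then there is a rejection rule for blocks of $L$ chunks, defined from $\nu$ and $Q^L$ alone, that runs forever with at most two attempts per block in expectation. Every window of at most $L+1$ chunks is within $20\omega$ of the teacher in total variation.*

Under KL contraction, Pinsker's inequality bounds the integral in condition 2 by $\sqrt{\kappa^{L-1}I/2}$, where $I$ is the mutual information between consecutive states. Hence $L=O(\log((1+I)/\varepsilon))$ gives $\omega=O(L\varepsilon)$. Unlike Theorem 1, this result depends on the information in the state and uses high-dimensional density ratios.

**Comparison with value-guided decoding.** The standard rule moves with kernel proportional to $A(x,dy)h(y)$, where $h=A^K1$ is the $K$-step survival probability. It attains none of the rates in Theorem 2.

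To see this, take the state space $\mathbb Z_M$ with $M=\lceil(K+1)/\varepsilon\rceil$. Let $P$ move from $x$ to $x+1$ with probability $\lambda$ and otherwise resample uniformly. This teacher is $\lambda^2$-contractive in $\chi^2$ and $\lambda$-contractive in KL and TV. Let $A(x,\cdot)=\lambda\delta_{x+1}$ for $0\le x<K$, let $A(K,\cdot)=0$, and let $A=P$ elsewhere. Then $\pi(p_0)\le\varepsilon$.

State $0$ has no verified continuation longer than $K$ steps, yet $h(0)=\lambda^K$. From outside $\{0,\dots,K\}$, the standard rule enters it with probability at least $(1-\lambda)\lambda^K/M$ per step. It therefore lasts $O(M\lambda^{-K})$ chunks in expectation. On the same instance, Headlight Sampling never fails under the conditions of part 3.

**Discussion on assumptions.** Contraction is required only of the teacher, conditionally on the prompt and anchor, and it does not require reversibility. A stationary Gaussian chain with largest one-step canonical correlation $\varrho<1$ is $\varrho^2$-contractive in KL in every dimension, by the Gaussian log-Sobolev inequality (Gross, 1975).

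We assume that the generator and teacher share a state. All hypotheses are invariant under invertible changes of that state, so the form of identifiability studied by Shen et al. (2026) is enough. Some restriction on the generator's memory is necessary. Appendix B gives an i.i.d. teacher and a generator with $K+1$ chunks of superfluous memory for which the reliable length is at most $K+1/\varepsilon$.

## 6 Conclusion

A short look-ahead can protect an exponentially or doubly exponentially longer rollout, and the teacher's contraction coefficient determines the exponent. Headlight Sampling attains this gain from average-case accuracy while preserving the teacher's local dynamics. **Limitations.** Our results concern selection at inference. They do not explain the gains that Shen et al. (2026) observe after removing their heads, and we report no experiments. With learned components, the guaranteed gain ends when $\varepsilon\kappa^K$ reaches $n^2\alpha+\eta$, and accurate verifiers for video may be hard to obtain. The two bounds on $\log T^*_{\mathrm{KL}}$ differ by a factor of at most $C(K+1)\log(K+2)$, which we have not closed.

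## A Proof of Theorem 1

We first analyze the sampler for general bounded functions $r,d\ge0$, and then specialize to (1). Assume $\chi^2$ contraction, $\pi(\ell)\le\eta$ and $n\ge8/\gamma$. Then
$$\theta\ge1-\gamma/8\ge7/8,\qquad \theta^{-n}\le3,\qquad \theta^n\le1/2,\qquad s\le1/8 .$$
Put $\rho=\min(1,r)$. Lemmas 1–3 assume that, for some measurable set $B$,
$$Ar+2p_0\le\theta r+\tfrac1n+d\quad\text{outside }B,\tag{6}$$
$$\|\rho\|\le\gamma/8,\qquad \pi(d)\le\tfrac1{8n}.\tag{7}$$

Call the step $t\to t+1$ *clean* if $X_t\notin B$, $z_{t+1}\le1$, and a sound transition is committed. Let $\tau$ be the endpoint of the first step that is not clean. On $\{\tau>t\}$, define
$$H_t=1+z_t-r(X_t)\in(0,2],\qquad Z_t=\bar A\big[(1+z_{t+1}-r)_+\big](X_t).$$
When the sampler continues and $Z_t>0$, its next state has law $\bar A(X_t,dy)(1+z_{t+1}-r(y))_+/Z_t$. We write $\mathbb E_x$ and $\Pr_x$ for a teacher chain $Y$ started at $x$.

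**Lemma 1 (Change of measure).** *If $\tau>t$, $X_t\notin B$ and $z_{t+1}\le1$, then $Z_t\ge\theta H_t$. Consequently, for $u\le t$, $F\ge0$ and $f(x)=\mathbb E_xF(Y_{0:t-u})$,*
$$\mathbb E\Big[\mathbf 1_{\tau>t}\frac{F(X_{u:t})}{H_t}\Big]\le\theta^{-(t-u)}\,\mathbb E\Big[\mathbf 1_{\tau>u}\frac{f(X_u)}{H_u}\Big].\tag{8}$$

*Proof.* Evaluate all functions at $X_t$. Using $\bar A\ge A$, then $1+z_{t+1}\le2$, and then (6),
$$Z_t\ge(1+z_{t+1})(1-p_0)-Ar\ge1+\theta z_t+d-2p_0-Ar\ge\theta(1+z_t-r).$$
On a clean step, $X_{t+1}$ has conditional subprobability law $A(X_t,dy)(1+z_{t+1}-r(y))_+/Z_t$. Dividing by $H_{t+1}$ cancels the weight and leaves at most $P(X_t,dy)/(\theta H_t)$. Iterating this bound proves (8). ∎

**Lemma 2 (Rare sets stay rare).** *There are functions $g_t\ge0$ with $\mathbb E[\mathbf 1_{\tau>t}f(X_t)/H_t]=\pi(g_tf)$ for all $f\ge0$. For every $t$ and every $0\le f\le1$,*
$$\|g_t\|\le\frac2\gamma,\qquad \pi(g_t)\le\frac54,\qquad \pi(g_tf)\le\frac5\gamma\,\pi(f)^{1-s}.\tag{9}$$

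*Proof.* The initial law gives $g_0=\mathbf 1_{r<1}/(1-\pi(\rho))\le8/7$. By (8), the later densities exist and satisfy $g_{t+1}\le\theta^{-1}P^*g_t$.

Since $H_t\ge1-\rho(X_t)$, we have $\pi(g_t(1-\rho))\le1$. Hence
$$\pi(g_t)\le1+\tfrac\gamma8\|g_t\| .\tag{10}$$
If $\|g_t\|\le2/\gamma$, then
$$\|g_{t+1}\|\le\theta^{-1}\big(\pi(g_t)+\lambda\|g_t\|\big)\le\frac2\gamma\cdot\frac{1-3\gamma/8}{\theta}\le\frac2\gamma .$$
Induction proves the first bound, and (10) gives the second.

For the third, let $q=\pi(f)$. The case $q=0$ is immediate. Otherwise put $j=\lceil\log q/\log\kappa\rceil$, so that $\lambda^j\le\sqrt q$. If $j\le t$, then
$$\pi(g_tf)\le\theta^{-j}\pi(g_{t-j}P^jf)\le\theta^{-j}\frac2\gamma\big(q+\lambda^j\sqrt q\big)\le\theta^{-j}\frac{4q}\gamma .$$
If $j>t$, the same bound follows from $g_t\le\frac87\theta^{-t}$. Finally, $\log(1/\theta)\le8/(7n)$ and $\log(1/\kappa)\ge2\gamma$ give $\theta^{-j}\le\frac87q^{-s}$. ∎

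**Lemma 3 (Survival, fidelity and cost).** *We have*
$$\Pr(\tau\le T)\le C(T+n)\big(\|d\|^2+\pi(B)+\eta\big)^{1-s}.\tag{11}$$
*The bound (3) holds for any $w\in(0,1/2]$ with $\pi(p_0)+\pi(\rho)\le w$, and (4) holds.*

*Proof.* **Survival.** There are three ways to have $\tau=t+1$.

The first is $X_t\in B$. Since $H_t\le2$, this has probability at most $2\pi(g_t\mathbf 1_B)$.

The second is an unsound transition with $X_t\notin B$ and $z_{t+1}\le1$. By Lemma 1, its conditional probability is at most $2\ell(X_t)/(\theta H_t)$, so its probability is at most $3\pi(g_t\ell)$. By (9), these two cases contribute at most $CT(\pi(B)+\eta)^{1-s}$ in total.

The third is $z_{t+1}>1$. Consider all $t$ in a block $[in,(i+1)n)$, and put $u=\max(0,(i-1)n)$. Unrolling the debt gives
$$z_{t+1}\le\theta^{t+1-u}z_u+\sum_{j=u}^td(X_j)\le\frac12+\sum_{j=u}^td(X_j),$$
because either $z_u=0$, or $z_u\le1$ and $t+1-u\ge n$. Let $\sigma$ be the first time at which the partial sum from $u$ exceeds $1/2$. Failure of the third kind in this block implies $\sigma<u+2n$ and $\tau>\sigma$.

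Apply (8) to each of the disjoint events $\{\sigma=j\}$ and sum. Using $H_j\le2$ and $\theta^{-2n}\le9$, the probability is at most $18\,\pi(g_uf)$, where
$$f(x)=\Pr\nolimits_x(S>1/2),\qquad S=\sum_{j=0}^{2n-1}d(Y_j).$$
For the stationary teacher, (7) gives $\mathbb ES\le1/4$. The covariance at lag $j$ is at most $\lambda^j\|d\|^2$, so $\operatorname{Var}S\le4n\|d\|^2/\gamma$. Chebyshev's inequality yields $\pi(f)\le64n\|d\|^2/\gamma$. By (9), each block contributes at most $Cn\|d\|^{2(1-s)}$. There are at most $T/n+1$ blocks, which proves (11).

**Fidelity.** Since $Z_i\le1+z_{i+1}$, the law of each committed transition dominates $A(x,dy)(1-\rho(y))$. So does $P(x,dy)$. The missing mass is $v=p_0+A\rho$, which satisfies $0\le v\le1$ and $\pi(v)\le w$.

Put $j=\lceil\gamma^{-1}\log(1/w)\rceil$ and $u=\max(0,t-j)$. On $\{\tau>u\}$, start a teacher chain at $Y'_u=X_u$. Couple it to the sampler through the common part above for as long as they agree. The probability that they first separate through a committed transition at step $i\to i+1$ is at most
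$$\mathbb E[\mathbf 1_{\tau>u}v(Y'_i)]\le2\pi(g_uP^{i-u}v)\le10w^{1-s}/\gamma .$$

For a set $E$ of windows, put $f(x)=\Pr_x(Y_{0:m}\in E)$. Let $\varphi\le2g_u$ be the subprobability density of $X_u$ on $\{\tau>u\}$. Then
$$\Pr(X_{t:t+m}\in E)\le\Pr(\tau\le t+m)+\frac{10(j+m)}\gamma w^{1-s}+\pi(\varphi P^{t-u}f).$$
If $t-u=j$, the last term is at most $\pi(f)+\lambda^j\|\varphi\|\le\pi(f)+4w/\gamma$. Otherwise $u=0$ and $\varphi\le1/(1-w)$, so it is at most $\pi(f)+2w$. Taking the supremum over $E$ proves (3).

**Cost.** Under the conditions of Lemma 1, the conditional mean of $N_{t+1}$ is $(1+z_{t+1})/Z_t\le2/(\theta H_t)$. Thus $\mathbb E[N_{t+1}\mathbf 1_{\tau>t+1}]\le2\pi(g_t)/\theta\le20/7$. Also $\mathbb EN_0\le8/7$. ∎

*Proof of Theorem 1.* Let $r^\circ=2\sum_{k<K}\theta^{-k-1}p_k$ be the exact risk. Since $Ap_k=p_{k+1}$, and $2\theta^{-k}\le6$ for $k\le K$,
$$Ar^\circ+2p_0=2\sum_{k=0}^K\theta^{-k}p_k\le\theta r+6\hat p_K+6\zeta .$$
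We also have $r\le r^\circ+6\zeta$ and $6\hat p_K\le d+1/(2n)$. Therefore (6) holds with
$$B=\{6\zeta+6P\zeta>1/(2n)\}.$$
Markov's inequality for the square gives $\pi(B)\le576n^2\alpha$.

Next, $p_k\le P^kp_0$ gives $\pi(p_k)\le\varepsilon$ and $\pi(r^\circ)\le6K\varepsilon$. Hence
$$\|\rho\|\le\sqrt{6K\varepsilon}+6\sqrt\alpha,\qquad \pi(d)\le6(\varepsilon+\sqrt\alpha),\qquad \pi(p_0)+\pi(\rho)\le w .$$
Condition 3 now implies (7) and $w\le1/2$. Moreover, $d\le6(p_K-\frac1{12n})_++6\zeta$, so $\|d\|^2\le72(\Gamma+\alpha)$. Lemma 3 gives (2)–(4).

Since $\pi(p_0)\le1/(12n)$ and $0\le p_0\le1$,
$$\Gamma\le\|P^Kp_0-\pi(p_0)\|^2\le\kappa^K\varepsilon .$$
If $n\ge K+\log(1/\varepsilon)$, then $(\varepsilon\kappa^K)^{-s}\le C$. This proves (5). It also gives $w^{-s}\le C$, because $w\ge\varepsilon$. ∎

## B Proof of Theorem 2

We prove achievability first, then the converse, and finally the extension to arbitrarily large $K$.

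**Lemma 4 (Consequences of contraction).** *Contraction in KL or TV implies contraction in $\chi^2$ with the same $\kappa$. Under KL contraction, if $0\le f\le1$, $\pi(f)\le\varepsilon'$ and $0<\varepsilon'<a$, then*
$$\pi(P^kf>a)\le\exp\Big(-\kappa^{-k}a\big(\log(a/\varepsilon')-1\big)\Big).\tag{12}$$

*Proof.* Let $h$ be bounded with mean zero. Applying KL contraction to $(1+th)\pi$ and letting $t\to0$ gives $\|P^*h\|^2\le\kappa\|h\|^2$. TV contraction gives $\|P^*h\|_1\le\kappa\|h\|_1$, and hence $\pi(h\,(PP^*)^jh)\le\kappa^j\|h\|_\infty\|h\|_1$ for all $j$. The spectral measure of $h$ for the positive operator $PP^*$ is therefore supported in $[0,\kappa]$. Such $h$ are dense among mean-zero functions, which proves the first claim.

For (12), suppose $E=\{P^kf>a\}$ has positive measure, and put $\mu=\pi(\cdot\mid E)$. The variational formula for KL, with test function $bf$ and $b=\log(a/\varepsilon')$, gives
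$$\kappa^k\log\frac1{\pi(E)}\ge\mathrm{KL}(\mu P^k\|\pi)\ge ba-\log\pi(e^{bf})\ge ba-\varepsilon'(e^b-1)\ge a(b-1).\qquad∎$$

**Achievability.** The head $p_k$ has order $k+1$. Headlight Sampling evaluates $p_0,\dots,p_{K-1}$ at candidates and $p_K$ at the last committed state, so it has look-ahead $K$. With exact heads and a sound verifier, $B=\varnothing$ and $\tau$ is its stopping time. It therefore meets the draw budget by (4). In each case below, decreasing the constant in $(K+1)\varepsilon\le c$ makes $n\varepsilon$ as small as required.

For part 1, take $n=K+\lceil\log(1/\varepsilon)+8/\gamma\rceil$. By (5), the failure probability is at most $C(T+n)\varepsilon\kappa^K$. This is at most $1/2$ for some $T$ of order $\varepsilon^{-1}\kappa^{-K}$.

For part 2, take $n=K+\lceil8/\gamma\rceil$. Applying (12) with $a=1/(12n)$ gives
$$\Gamma\le e^{-\Lambda},\qquad \Lambda=\frac{\kappa^{-K}}{12n}\log\frac1{33n\varepsilon}.$$
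By (2), the failure probability is at most $C(T+n)e^{-7\Lambda/8}$. The ratio $\kappa^{-K}/(n\log(4Cn))$ is bounded below uniformly in $K$, so $\Lambda\ge3\log(4Cn)$ when $c$ is small. Then $T=\lceil e^{\Lambda/2}\rceil$ is achievable. This gives the stated bound, since $n\le C(K+1)$.

For part 3, take the same $n$. TV contraction gives $p_K\le\varepsilon+\kappa^K$ everywhere. This is at most $1/(12n)$ when $K\ge C$. Thus $\Gamma=0$, and $\tau=\infty$ almost surely.

**Two hard teachers.** Put $m_0=1$ and $m_{j+1}=\lceil m_j/\kappa\rceil$, so that $m_K\le\kappa^{-K}/(1-\kappa)$. A state consists of slots $0,\dots,K$, each an ordered tuple of labels from $\{1,\dots,M\}$. A *fresh* label is independent and uniform. At each step, slot $0$ is discarded, slot $j$ supplies the new slot $j-1$, and slot $K$ is filled with fresh labels.

- In the *shrinking teacher*, slot $j$ holds $m_j$ labels. The new slot $j-1$ reads $m_{j-1}$ uniformly random distinct positions of the old slot $j$.
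- In the *growing teacher*, slot $j$ holds $m_{K-j}$ labels. The new slot $j-1$ places the labels of the old slot $j$ in uniformly random distinct positions, and fills the rest with fresh labels.

Both teachers preserve the uniform law $\pi$.

The shrinking teacher is $\kappa$-contractive in KL, by the argument for Shearer's inequality (Chung et al., 1986). Let $R$ be the random set of retained coordinates. Each coordinate belongs to $R$ with probability at most $\kappa$. For a law $\mu$, let $I_i$ be the expected KL divergence from uniform of coordinate $i$ given all earlier coordinates. The chain rule and convexity give $\mathrm{KL}(\mu_R\|\pi_R)\le\sum_{i\in R}I_i$. By convexity again,
$$\mathrm{KL}(\mu P\|\pi)\le\mathbb E_R\,\mathrm{KL}(\mu_R\|\pi_R)\le\kappa\sum_iI_i=\kappa\,\mathrm{KL}(\mu\|\pi).$$

After the slots are numbered backwards, the growing teacher is the time reversal of the shrinking one. It is therefore $\kappa$-contractive in $\chi^2$, by Lemma 4 and the equality of adjoint norms.

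**The generator.** Mark a uniformly random set of $\lfloor\beta M\rfloor$ labels. Call a state *bad* if slot $0$ contains a marked label. The generator agrees with the teacher except at bad states, where it enters an absorbing state $\dagger$. Set $\pi(\dagger)=0$ and $P(\dagger,\cdot)=\pi$. The verifier rejects exactly the transitions into $\dagger$, so it is sound.

Take $\beta=\varepsilon$ for the shrinking teacher and $\beta=\varepsilon/m_K$ for the growing teacher. In both cases $\pi(p_0)\le\varepsilon$.

Call a state *doomed* if all labels in slot $K$ are marked. For either teacher, every $K$-step path from a doomed state ends at a bad state. To commit $X_T$, the sampler must therefore avoid doom at each of $X_0,\dots,X_{T-K-1}$.

**Lemma 5 (Doom is invisible).** *Let $m$ be the size of slot $K$, and let $T\ge K+\beta^{-m}$. For every sampler with look-ahead $K$, there are an $M$ and a marked set for which it succeeds with probability less than $1/2$.*

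*Proof.* For $k\le K+1$, a head of order $k$ depends only on the marks in slots $0,\dots,k-1$. Indeed, $Af=\mathbf 1_{\text{not bad}}Pf$ away from $\dagger$, labels descend one slot per step, and fresh labels are marked with the known probability $\lfloor\beta M\rfloor/M$. The claim follows by induction on $k$.

Give a label in slot $i$ of a node at time $j$ the *due date* $i+j$. Inherited labels keep their due dates. While the last committed chunk is $X_t$, reveal the marks of all labels in the tree that are due by time $t+K$. These marks determine every head value and verifier decision available to the sampler.

Call the run *regular* as long as it has generated at most $J=\lfloor M^{1/4}\rfloor$ fresh labels, all distinct. Each draw creates at most $\sum_jm_j$ fresh labels. By the draw budget, Markov's inequality and the collision bound $J^2/M$, the run stays regular with probability $1-o(1)$ as $M\to\infty$.

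Suppose the run is regular when $X_{t+1}$ is committed. The labels in its slot $K$ are due at $t+K+1$, so their marks are still hidden. Given the history, the marked set is uniform among the sets consistent with the revealed marks. Hence $X_{t+1}$ is doomed with conditional probability at least
$$\delta_M=\Big(\frac{\lfloor\beta M\rfloor-J}{M}\Big)^m\longrightarrow\beta^m .$$
Whether earlier committed states are doomed is already determined by the revealed marks. Successive conditioning bounds the average success probability by $(1-\delta_M)^{T-K}+o(1)$. Its limit is at most $e^{-1}<1/2$, so some marked set has the required property. ∎

**Converse.** The growing teacher has $m=1$, and the shrinking teacher has $m=m_K$. Lemma 5 gives, for all $K$ and $\varepsilon\in(0,1)$,
$$T^*_{\chi^2}\le K+\frac{\kappa^{-K}}{(1-\kappa)\varepsilon},\qquad T^*_{\mathrm{KL}}\le K+\varepsilon^{-\kappa^{-K}/(1-\kappa)}.\tag{13}$$
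These imply the upper bounds in parts 1 and 2.

The same proof applies with one label in every slot and $\beta=\varepsilon$. The state is then a record of the last $K+1$ outputs of an i.i.d. teacher, and the bound is $K+1/\varepsilon$. This is the example of superfluous memory in Section 5.

**Extension to arbitrarily large $K$.** The upper bounds follow from (13). For the lower bounds, fix $n\ge8/\gamma$ independently of $K$. Lemmas 1–3 do not require $n\ge K$. Define thresholded heads by
$$a_k=\sqrt\varepsilon\,\lambda^k,\qquad \tilde p_0=p_0,\qquad \tilde p_{k+1}=(A\tilde p_k-a_k)_+ .$$
The head $\tilde p_k$ has order $k+1$ and takes values in $[0,1]$. If $\|\tilde p_k\|\le a_k$, then $\tilde p_{k+1}\le|P\tilde p_k-\pi(\tilde p_k)|$. By induction, $\|\tilde p_k\|\le a_k$ for all $k$. Set
$$r=2\sum_{k<K}\theta^{-k-1}\tilde p_k,\qquad d=\Big(2\theta^{-K}\tilde p_K-\frac1{2n}\Big)_+,\qquad b=2\sum_{k\ge0}\theta^{-k-1}a_k\le\frac{3\sqrt\varepsilon}\gamma .$$
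Then
$$Ar+2p_0\le\theta r+2\theta^{-K}\tilde p_K+b,\qquad \|r\|\le b,\qquad \|d\|^2\le4\varepsilon(\kappa/\theta^2)^K .$$
For $\varepsilon$ small in terms of $n$ and $\kappa$, conditions (6) and (7) hold for every $K$, with $B=\varnothing$. By (11),
$$\liminf_{K\to\infty}K^{-1}\log T^*_{\chi^2}\ge(1-s)\log(\theta^2/\kappa).$$

Under KL contraction, put $j=\lceil2K\log\theta/\log\lambda\rceil$, which is at most $K$ for large $K$. Then
$$\pi(\tilde p_j)\le\theta^{2K},\qquad \kappa^j\ge\kappa\theta^{4K},\qquad \tilde p_K\le P^{K-j}\tilde p_j .$$
Apply (12) with $\varepsilon'=\theta^{2K}$ and $a=\theta^K/(4n)$. For large $K$ we have $\log(a/\varepsilon')\ge2$, and so
$$\|d\|^2\le4\theta^{-2K}\pi(\tilde p_K>a)\le4\theta^{-2K}\exp\Big(-\frac\kappa{4n}(\theta^5/\kappa)^K\Big).$$
Since $\theta^5\ge1-5\gamma/8>\kappa$, the bound (11) gives
$$\liminf_{K\to\infty}K^{-1}\log\log T^*_{\mathrm{KL}}\ge\log(\theta^5/\kappa).$$
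Both lower bounds tend to $\log(1/\kappa)$ as $n\to\infty$. Choosing $n$ in terms of $\delta$ completes the proof of Theorem 2. ∎

## C Proof of Theorem 3

By stepwise maximal coupling, the $j$-step path laws of $P$ and $Q$ started from $\pi$ differ by at most $j\varepsilon$. Define
$$\Delta(x)=\mathrm{TV}(Q^L(x,\cdot),\nu),\qquad G=\{\Delta\le1/4\}.$$
The triangle inequality gives $\pi(\Delta)\le\omega-\varepsilon$. Hence $\nu(\Delta)\le\omega$ and $\nu(G^c)\le4\omega\le1/4$.

Start from $\nu(\cdot\mid G)$. This law is at most $2\nu$ and is within $4\omega$ of $\nu$. From $x\in G$, generate $L$ chunks, and accept the block with endpoint $y$ with probability
$$\mathbf 1_G(y)\,\frac{d\big(Q^L(x,\cdot)\wedge\nu\big)}{dQ^L(x,\cdot)}(y).$$
The rejection probability satisfies $R(x)\le\Delta(x)+4\omega\le1/2$, and the accepted endpoint lies in $G$. The procedure therefore runs forever, with at most two attempts per block in expectation.

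Given $x$, the committed endpoint has law
$$\frac{\mathbf 1_G\,\big(Q^L(x,\cdot)\wedge\nu\big)}{1-R(x)} .$$
This law is at most $2\nu$ and is within $R(x)$ of $\nu$. The committed block is also within $R(x)$ of an unfiltered rollout from $x$. Every block thus starts from a law bounded by $2\nu$, under which $R$ has mean at most $2\omega+4\omega=6\omega$. It follows that every starting law is within $6\omega+\varepsilon$ of $\pi$.

A window of at most $L+1$ chunks lies within two consecutive blocks and their starting state. Replacing the second block and then the first by unfiltered rollouts costs at most $12\omega$. Replacing the starting law by $\pi$ costs at most $6\omega+\varepsilon$, and replacing $Q$ by $P$ costs at most $2L\varepsilon$. The total is at most $18\omega+(2L+1)\varepsilon\le20\omega$. ∎
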